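# Differentially Private Wasserstein Distances without a Trusted Curator

Claude

*Autonomous unpublished manuscript*

## Abstract

Two institutions each hold $n$ private points in the unit ball of $\mathbb R^d$ and want to know how far apart their distributions are. We determine, up to logarithmic factors, how accurately they can compute a transport distance under $(\varepsilon,\delta)$-differential privacy. For the Wasserstein distance of order $q$ averaged over $r$-dimensional projections, the optimal error is
$$d^{-1/2}(\varepsilon n)^{-1/\max\{q,r\}}.$$
For the Sliced Wasserstein Distance ($r=1$), one polynomial-time sketch per party is therefore as accurate as a trusted curator, in every dimension. No private synthetic dataset has this accuracy for $q=1$ and $d\ge2$. The same sketch evaluates all generative models with a $D$-bit description at the price of a factor $\sqrt D$. For the unsliced distance $W_1$, no amount of interaction improves on the rate $(\varepsilon n)^{-1/d}$, although a curator achieves $1/(\varepsilon n)$.

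## 1. Introduction

Hospitals that consider pooling their records, or a company that adapts a model to a partner's data, need to compare distributions that nobody may see together. Rakotomamonjy and Ralaivola (2021) proposed to make such comparisons with the Sliced Wasserstein Distance (SWD), by releasing random projections of the data with Gaussian noise. At a fixed privacy level, the noise in such a release does not decrease with $n$. Their mechanism thus evaluates a smoothed distance, whose relation to the value of SWD they left open.

Two questions lie behind that work. How accurately can SWD itself be computed from private releases? And is slicing needed at all? A curator who sees both datasets does not need it, since $W_1$ has sensitivity $2/n$. Without a curator, the best guarantees we know of come from synthetic data. Their error is about $(\varepsilon n)^{-1/d}$ for $W_1$ (Boedihardjo et al., 2024) and $(\varepsilon n)^{-(d+1)/(2d)}$ for SWD of order one (Ding et al., 2026). Both exponents are optimal for synthetic data, which leaves open whether a distance can be estimated more accurately than a distribution.

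We answer both questions: i) we construct a private sketch that estimates SWD, raised to its order, with error $\tilde O(1/(\varepsilon n))$ in every dimension; ii) we prove that estimating $W_1$ is as hard as releasing the whole distribution, even with unlimited interaction; iii) we obtain the optimal exponent for every order and every slice dimension in between.

**Outline.** Section 2 sets up the problem. Section 3 gives the mechanisms and the lower bounds. Section 4 applies the sketch to distribution matching, and Section 5 discusses related works. The longer proofs of lemmas are in the appendix.

## 2. Problem Statement and Background

### 2.1. Comparing Two Private Datasets

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. One party holds $X\in\mathbb B^n$ and the other holds $Y\in\mathbb B^n$, with $n\ge2$. We identify a dataset with its empirical measure.

In a *protocol*, the parties use public and private coins and exchange finitely many bits, in any number of rounds. The transcript $\Pi$ consists of the messages and the public coins. The final estimate may be any randomized function of $(\Pi,Y)$. This includes the case where $X$ is released once and compared later with a distribution that its holder did not know.

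### 2.2. Differential Privacy (DP)

**Definition 1** (after McGregor et al., 2010)**.** A protocol is $(\varepsilon,\delta)$-DP if
$$\mathbb P[\Pi(X,Y)\in\mathcal O]\le e^\varepsilon\,\mathbb P[\Pi(X',Y')\in\mathcal O]+\delta$$
for every event $\mathcal O$, whenever $(X',Y')$ is obtained by replacing one record of $X$ or of $Y$.

Privacy is information-theoretic, so cryptographic emulation of a curator is excluded. Unless stated otherwise, $0<\varepsilon\le1$ and $0<\delta\le1/n$. We set
$$\bar n\doteq\frac{\varepsilon n}{\sqrt{8\log(1/\delta)}}.$$

We use two standard facts. By *group privacy*, replacing $k$ records gives the parameters $(k\varepsilon,ke^{k\varepsilon}\delta)$. By *composition* (Bun and Steinke, 2016), mechanisms that are $(\varepsilon_i,0)$-DP are jointly $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP, where $\rho=\frac12\sum\varepsilon_i^2$. In particular, they are jointly $(\varepsilon,\delta)$-DP if
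$$\sum_i(n\varepsilon_i)^2\le2\bar n^2.\tag{1}$$

### 2.3. Sliced Wasserstein Distances

For $q\ge1$, let $W_q^q(\mu,\nu)$ be the minimum of $\mathbb E|x-y|^q$ over couplings of $\mu$ and $\nu$. Let $U\in\mathbb R^{d\times r}$ be uniform among matrices with orthonormal columns, and define
$$\mathrm{SWD}_{q,r}^q(\mu,\nu)\doteq\mathbb E_U\,W_q^q(U^\top_\#\mu,U^\top_\#\nu).$$
The usual sliced distance is $\mathrm{SWD}_q\doteq\mathrm{SWD}_{q,1}$, and $\mathrm{SWD}_{q,d}=W_q$. Throughout, $c$ and $C$ are positive constants that depend only on $q$ and $r$.

Projections are typically of size $d^{-1/2}$, so we clip them. Put $R\doteq\min\{1,2\sqrt{\log\bar n/d}\}$. Let $\omega(U)$ be the $W_q$ distance between the projected measures after every coordinate has been clipped to $[-R,R]$. Let $S\doteq(\mathbb E\,\omega^q)^{1/q}$.

**Lemma 1.** For probability measures on $\mathbb B$ and $\bar n\ge3$, we have $0\le\mathrm{SWD}_{q,r}^q-S^q\le CR^q/\bar n$.

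*Proof.* See appendix. ∎

## 3. Optimal Private Sliced Wasserstein Distances

Let $\mathcal E_{q,r}$ be the infimum of all $\alpha$ such that some $(\varepsilon,\delta)$-DP protocol estimates $\mathrm{SWD}_{q,r}(X,Y)$ within $\alpha$, with probability at least $3/4$, for all $X,Y$.

**Theorem 1.** Let $\kappa\doteq\max\{q,r\}$. For all $d\ge r$ and $\bar n\ge C$,
$$\frac{c\,(\varepsilon n)^{-1/\kappa}}{\sqrt d\,\log^C(\varepsilon n)}\ \le\ \mathcal E_{q,r}\ \le\ \frac{C\,\bar n^{-1/\kappa}\log^4\bar n}{\sqrt d}.$$
The upper bound is attained with one simultaneous message per party, and its estimate uses only the transcript.

Since $S^q$ has sensitivity at most $CR^q/n$, a curator attains the exponent $1/q$ with Laplace noise. The two parties thus match the curator's exponent exactly when $r\le q$. The table lists the exponents of $1/(\varepsilon n)$ for $q=1$.

| Distance | Curator | Synthetic data | Two parties (Theorem 1) |
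|---|---|---|---|
| Sliced, $r=1$ | $1$ | $(d+1)/(2d)$ | $1$ |
| Unsliced, $r=d$ | $1$ | $1/d$ | $1/d$ |

The proof of Theorem 1 is completed at the end of Section 3.3.

### 3.1. A Private Sketch for One-Dimensional Slices

Let $s$ be uniform on $[-R,R]$. Independently, let $h$ have distribution function $(y/2R)^{q-1}$ on $[0,2R]$, with $h=0$ if $q=1$.

**Lemma 2.** For two laws on $[-R,R]$ with distribution functions $F$ and $G$,
$$W_q^q=q(2R)^q\,\mathbb E\big[(F(s)-G(s+h))_++(G(s)-F(s+h))_+\big].\tag{2}$$
Moreover, with $c_j\doteq4(1-\cos\frac{\pi j}2)/(\pi j)^2\in[0,j^{-2}]$,
$$z_+=\tfrac14+\sum_{j\ge1}c_j\cos\big(\tfrac{\pi j}2(z-1)\big)\qquad(|z|\le1).\tag{3}$$

*Proof.* For $|z|\le2R$ we have $|z|^q=q(2R)^{q-1}\mathbb E(|z|-h)_+$. Under the monotone coupling $(x,y)$, which is optimal, and for fixed $h$,
$$\mathbb E(y-x-h)_+=\int_{-R}^R\mathbb P[x\le s,\ y>s+h]\,ds=\int_{-R}^R(F(s)-G(s+h))_+\,ds.$$
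Adding the symmetric term gives (2). Equation (3) is the Fourier series of the $4$-periodic function equal to $(1-|z-1|)_+$ on $[-1,3]$. ∎

One could sample $k$ values of the distribution functions and add noise to them. The noise, of size $\sqrt k/\bar n$, becomes a bias after passing through the positive part. Balancing it against the sampling error $k^{-1/2}$ gives only $\bar n^{-1/2}$.

We instead randomize the *phases* $e^{i\pi jF/2}$. By (3), the distance is bilinear in the two parties' phases, so independent noise causes no bias. High frequencies are more sensitive, but they have small coefficients and need few samples.

---

**Algorithm 1: Private phase sketch**

*Input:* a dataset $X$ and integers $k_0,\dots,k_B$.

1. For each band $\ell=0,\dots,B$, use public coins to draw $k_\ell$ independent probes $(u,s,h,j)$. The four components are independent, $u$ is uniform on the unit sphere, and $j$ is uniform on $\{2^\ell,\dots,2^{\ell+1}-1\}$.
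2. For each probe, let $F_u$ be the distribution function of the clipped projections of $X$ on $u$.
3. For $v=s$ and $v=s+h$, put $\theta=\frac\pi2jF_u(v)$. Draw independent private signs $\xi,\xi'\in\{\pm1\}$ with means $\frac12\cos\theta$ and $\frac12\sin\theta$. Publish $Z_X(v)=2(\xi+i\xi')$.

---

Both parties use the same probes. The estimate is
$$\hat T\doteq q(2R)^q\Big[\frac12+\sum_{\ell=0}^B\frac{2^\ell}{k_\ell}\sum_{\text{probes of band }\ell}c_j\,\mathrm{Re}\Big(i^{-j}\big(Z_X(s)\overline{Z_Y(s+h)}+Z_Y(s)\overline{Z_X(s+h)}\big)\Big)\Big].$$
To compare $X$ with a public measure $\nu$ on $\mathbb B$, replace $Z_Y$ by the exact phases of $\nu$.

**Theorem 2.** Let $\bar n\ge3$. Take the largest $B$ with $8(B+1)4^B\le\bar n^2$, and $k_\ell=4^{B-\ell}$. Algorithm 1 is $(\varepsilon,\delta)$-DP, publishes at most $\bar n^2$ bits, and uses $O(nd\bar n^2)$ arithmetic operations. For every $x\ge1$, with probability at least $1-2e^{-x}$,
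$$\big|\hat T-\mathrm{SWD}_q^q(X,Y)\big|\le CR^q\,\frac{\sqrt x\,\log\bar n}{\bar n}.$$
The same bound holds with a public measure in place of $Y$.

*Proof.* There are at most $\frac43 4^B$ probes, and each takes four bits and $O(nd)$ operations.

Fix the probes. Replacing a record moves $\theta$ by at most $\pi j/(2n)$. Each sign has probabilities $\frac12\pm\frac14\cos\theta$ or $\frac12\pm\frac14\sin\theta$, whose logarithms are $3^{-1/2}$-Lipschitz in $\theta$. Each sign is therefore $(j/n,0)$-DP. Condition (1) holds because
$$4\sum_\ell k_\ell4^{\ell+1}=16(B+1)4^B\le2\bar n^2.$$

Given the probes, $\mathbb EZ_X(v)=e^{i\theta}$ and the two sketches are independent. By Lemma 2, $\mathbb E\hat T$ equals $S^q$ with the frequencies $j\ge2^{B+1}$ omitted. Hence $|\mathbb E\hat T-S^q|\le CR^q2^{-B}$.

The probes contribute independent terms to the bracket, each bounded by $16\cdot2^{-\ell}/k_\ell$. By Hoeffding's inequality, with probability at least $1-2e^{-x}$,
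$$|\hat T-S^q|\le CR^q\Big(2^{-B}+\sqrt{x\textstyle\sum_\ell4^{-\ell}/k_\ell}\Big).\tag{4}$$
The sum equals $(B+1)4^{-B}$, and maximality of $B$ gives $2^{-B}\le C\sqrt{\log\bar n}/\bar n$. Lemma 1 concludes the proof. ∎

### 3.2. Slices of Higher Dimension

Formula (2) is specific to the line. For general $r$ we keep the same principle, with many coarse measurements and few fine ones, in the form of multilevel Monte Carlo (Giles, 2008).

**Lemma 3.** For each $j\ge1$, there is a $(2^{\kappa j}/n,0)$-DP mechanism with finitely many outputs that maps an $n$-point empirical measure $\mu$ on $[-1,1]^r$ to a measure $\mu_j$ with
$$\big(\mathbb E\,W_q(\mu,\mu_j)^{2q}\big)^{1/(2q)}\le Cj^22^{-j}.$$

*Proof.* See appendix. ∎

**Proposition 1.** The upper bound of Theorem 1 holds.

*Proof.* Divide the clipped projections by $R$, and measure $\omega$ and $S$ in these units. Let $J$ be the largest integer with $2J4^{\kappa J}\le\bar n^2$.

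For each $j=1,\dots,J$, draw $k_j=\lceil4^{\kappa(J-j)}\rceil$ independent public matrices $U$. For each matrix, both parties apply Lemma 3 to their projected data at resolutions $j$ and $j-1$, with fresh noise. At resolution $0$ they output the point mass at the origin. Condition (1) holds, since $\sum_jk_j(4^{\kappa j}+4^{\kappa(j-1)})\le4J4^{\kappa J}$.

Let $\omega_j$ be the $W_q$ distance between the two releases at resolution $j$, so that $\omega_0=0$. Define $\hat T$ as the sum over $j$ of the average of the $k_j$ copies of $D_j\doteq\omega_j^q-\omega_{j-1}^q$. The expectations telescope to $\mathbb E\hat T=\mathbb E\,\omega_J^q$.

Put $\Delta_j=|\omega_j-\omega|+|\omega_{j-1}-\omega|$. Conditionally on $U$, its $L^{2q}$ norm is at most $CJ^22^{-j}$. Also $|D_j|\le C(\Delta_j\omega^{q-1}+\Delta_j^q)$. Let $p=\min\{2,q/(q-1)\}$. Since $p(q-1)\le q$,
$$\|D_j\mathbf 1_{\Delta_j\le\omega}\|_p\le CJ^22^{-j}S^{q-1},\qquad\|D_j\mathbf 1_{\Delta_j>\omega}\|_2\le C(J^22^{-j})^q.$$

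Independent centered variables satisfy $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$ for $1\le p\le2$ (von Bahr and Esseen, 1965). After centering and averaging, the first bound therefore gains a factor $k_j^{1/p-1}\le2^{j-J}$. The second gains a factor $k_j^{-1/2}\le2^{q(j-J)}$. The bias $|\mathbb E\,\omega_J^q-S^q|$ is at most $C\,\mathbb E(\Delta_J\omega^{q-1}+\Delta_J^q)$. With $\beta=J^32^{-J}$, we obtain
$$\mathbb E|\hat T-S^q|\le C(\beta S^{q-1}+\beta^q).$$

Output $\hat S=\hat T_+^{1/q}$. For $y\ge0$ we have $|y^q-S^q|\ge|y-S|\max\{S,|y-S|\}^{q-1}$. Markov's inequality thus gives $|\hat S-S|\le C\beta$ with probability at least $3/4$.

Finally, restore the factor $R$ and use $2^{-J}\le C(\sqrt{\log\bar n}/\bar n)^{1/\kappa}$. By Lemma 1, clipping adds at most $CR\bar n^{-1/q}$. ∎

### 3.3. A Lower Bound for All Protocols

**Theorem 3.** For $2\le r\le d$, $q\ge1$ and $\varepsilon n\ge C$,
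$$\mathcal E_{q,r}\ge c\sqrt{r/d}\;(\varepsilon n)^{-1/r}\log^{-C}(\varepsilon n).$$
When $r=d$, the constants depend only on $q$.

In particular, in dimension $d\ge\log(\varepsilon n)$, the two parties cannot estimate $W_1$ to better than inverse polylogarithmic accuracy.

The idea is to let the two datasets alternate around a circle. Only two matchings are then cheap, so the transport cost is the minimum of two sums. Small displacements turn the difference of these sums into an inner product, and the kink of the minimum detects whether it vanishes. Privacy, however, hides this inner product modulo a prime. The main work is to show that the kink survives the average over projections, including nearly singular ones.

**Parameters.** Let $Q=877$, a prime, and $\Sigma=\{-438,\dots,438\}$. Put
$$t=2\lceil\log_2(\varepsilon n)\rceil,\qquad\eta=t^{-8},\qquad m=\lfloor1/\varepsilon\rfloor.$$
Let $M$ be the least odd integer with $M\ge\eta^{-6q}$, and let $N=\lfloor n/(mM)\rfloor$. Then $M$ is polylogarithmic in $\varepsilon n$. For large $\varepsilon n$, we have $n/2\le NmM\le n$ and $\varepsilon n/(2M)\le N\le\varepsilon n$.

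**One ring.** In the plane spanned by $e_1,e_2$, consider the regular $2M$-gon with unit sides:
$$v_i=\varrho(\sin\theta_i,-\cos\theta_i),\qquad\theta_i=\frac{\pi i}M,\qquad\varrho=\frac1{2\sin(\pi/2M)}\in\Big[\frac M\pi,\frac M2\Big].$$
Given words $a,b\in\Sigma^t$, add the fixed letters $a_0=1$ and $b_0=-\chi$, where $\chi\in\{-1,0,1\}$ is chosen below. For $0\le l\le t$, set
$$(z_{8l},\dots,z_{8l+7})=(0,0,a_l,b_l,0,0,-a_l,-b_l),$$
and let all other $z_i$ be zero. The ring consists of the points $p_i=v_i+\eta z_ie_2$. Those with even index depend only on $a$ and go to $X$. Those with odd index depend only on $b$ and go to $Y$.

**The datasets.** Choose sites $o_0,\dots,o_N\in\mathbb R^r$ at mutual distance at least $M^2$, with norms at most $M^2(N+1)^{1/r}$. They exist by the volume bound for a maximal separated set. For $g=1,\dots,N$, center a ring with words $(a^g,b^g)$ at $o_g$, and repeat each of its points $m$ times. Put the remaining $n-NmM$ records of each party at $o_0$. Dividing everything by $\Gamma=3M^2N^{1/r}$ gives datasets in $\mathbb B\cap\mathbb R^r$.

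Let $A$ be the restriction of $\sqrt{d/r}\,U^\top$ to $\mathbb R^r$. Let $T_A$ be the optimal transport cost between the unscaled datasets for the cost $|A(x-y)|^q$, where each record has mass $1/m$. With $T\doteq\mathbb E_AT_A$,
$$\mathrm{SWD}_{q,r}(X,Y)=\sqrt{r/d}\;\Gamma^{-1}(mT/n)^{1/q}.\tag{5}$$
Write $\langle a,b\rangle=\sum_{l=1}^ta_lb_l$ and
$$f(a,b)\doteq2\sum_{l=0}^t(a_l^2+b_l^2)-4(\langle a,b\rangle-\chi)_+.$$

**Lemma 4.** We have $T\le CNM$. There are numbers $\Phi$ and $\Lambda\ge c\eta^2$, independent of the words, such that
$$\Big|T-\Phi-\Lambda\sum_{g=1}^Nf(a^g,b^g)\Big|\le CN\eta^2t^{-3/2}.$$
When $r=d$, the constants depend only on $q$.

*Proof.* See appendix. ∎

Let $P_0$ be uniform on $\Sigma^t\times\Sigma^t$, and let $P_1$ be $P_0$ conditioned on $\langle a,b\rangle\equiv0\pmod Q$.

**Lemma 5.** For some $\chi\in\{-1,0,1\}$, $|\mathbb E_{P_1}f-\mathbb E_{P_0}f|\ge1/(Q^2t)$.

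*Proof.* Write $I=\langle a,b\rangle$ and $\Delta(\chi)=\mathbb E_{P_1}f-\mathbb E_{P_0}f$. Since $I$ is an integer,
$$\Delta(1)-2\Delta(0)+\Delta(-1)=-4\big(P_1[I=0]-P_0[I=0]\big).$$
The conditioning event has probability at most $Q^{-1}+Q^{-t}\le\frac12$, so $P_1[I=0]\ge2P_0[I=0]$. Hence $\max_\chi|\Delta(\chi)|\ge P_0[I=0]$.

As $t$ is even, $I$ is under $P_0$ a sum of two independent copies of a symmetric variable $I'$ with at most $Q^2t$ values. Thus $P_0[I=0]=\sum_y\mathbb P[I'=y]^2\ge1/(Q^2t)$. ∎

**Lemma 6.** Suppose a protocol on inputs $a,b\in\Sigma^t$ is $(2,\delta_0)$-DP under the replacement of one letter. Then the laws of $(\Pi,b)$ under $P_0$ and $P_1$ are within $4Q(4t\delta_0+2^{-t})$ in total variation.

*Proof.* See appendix. ∎

*Proof of Theorem 3.* Fix $\chi$ as in Lemma 5. Under hypothesis $H_i$, for $i=0,1$, draw the pairs of words of the $N$ rings independently from $P_i$.

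A letter controls $2m$ records. When all rings but one are fixed, group privacy allows us to apply Lemma 6 with $\delta_0=2e^2m\delta$. Switch the rings from $P_0$ to $P_1$ one at a time. The laws of $(\Pi,Y)$ under $H_0$ and $H_1$ then differ in total variation by at most
$$4QN(8e^2tm\delta+2^{-t})\le C\Big(\frac tM+\frac1{\varepsilon n}\Big),\tag{6}$$
where we used $Nm\le n/M$ and $\delta\le1/n$. This tends to zero as $\varepsilon n$ grows.

Since $|f|\le Ct$, Chebyshev's inequality shows that $\sum_gf(a^g,b^g)$ is within $Ct\sqrt N=o(N/t)$ of its mean with probability at least $0.99$. By Lemmas 4 and 5, there are two intervals at distance at least $cN\eta^2/t$, one for each hypothesis, that contain $T$ with this probability. By (5) and $T\le CNM$, the corresponding values of $\mathrm{SWD}_{q,r}$ are separated by at least
$$c\sqrt{r/d}\;\frac{\eta^2}{\Gamma tM}\ \ge\ c\sqrt{r/d}\;(\varepsilon n)^{-1/r}\,t^{-17-144q}.$$
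An estimate with error below half this gap identifies each hypothesis with probability at least $0.74$. This contradicts (6). ∎

*Proof of Theorem 1.* Proposition 1 gives the upper bound, and Theorem 3 gives the lower bound when $r>q$.

For $r\le q$, let all records of $X$ and $Y$ be zero, and obtain $X'$ by moving $m$ records to $e_1$. Then $\mathrm{SWD}^q_{q,r}(X',Y)\ge cd^{-q/2}/(\varepsilon n)$. If a protocol told $X$ from $X'$ with probability $3/4$, group privacy would give $3/4\le e/4+e/(\varepsilon n)$. This is false for $\varepsilon n\ge40$. ∎

The last argument also applies to a curator. It shows that Theorem 2 is optimal up to logarithmic factors for every $q$.

### 3.4. Pure Privacy

A curator attains its rate with $\delta=0$. In high dimension, two parties cannot.

**Proposition 2.** Let $\delta=0$, $\varepsilon n\ge C$ and $d\ge C\varepsilon n$. Define $R$ with $\varepsilon n$ in place of $\bar n$. The optimal error for $\mathrm{SWD}_q^q$ lies between $cd^{-q/2}(\varepsilon n)^{-1/2}$ and $CR^q(\varepsilon n)^{-1/2}$.

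*Proof.* Run Algorithm 1 with $k_\ell=\lceil4^B2^{-3\ell/2}\rceil$. The privacy parameters of the signs sum to at most $C4^B/n$, so we can take $4^B$ of order $\varepsilon n$. Since $\sum_\ell4^{-\ell}/k_\ell\le C4^{-B}$, inequality (4) and Lemma 1 give the upper bound.

For the lower bound we use Kerenidis et al. (2012, Theorem 1.3). Suppose a protocol decides, with error at most $1/3$, whether $x,y\in\{\pm1\}^D$ have inner product at least $\sqrt D$ or at most $-\sqrt D$. Then $I(x;\Pi\mid y)+I(y;\Pi\mid x)\ge cD$ for some input distribution.

For $D\le d$, let $X$ and $Y$ consist of $n$ copies of $x/\sqrt D$ and $y/\sqrt D$. Then
$$\mathrm{SWD}_q^q(X,Y)=\mathbb E|u_1|^q\,(2-2x^\top y/D)^{q/2}.$$
An estimate with error $cd^{-q/2}D^{-1/2}$ therefore solves this problem. By group privacy, each mutual information is at most $\varepsilon n$, and announcing the answer adds at most one bit. Taking $D$ to be a large multiple of $\varepsilon n$ gives a contradiction. ∎

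## 4. DP Distribution Matching from One Sketch

In generative modeling one compares $X$ with many candidate distributions. The tail bound of Theorem 2 allows a single release to serve them all.

**Corollary 1.** Let $(\nu_\vartheta)$ be a family of at most $2^D$ probability measures on $\mathbb B$, with $D\ge1$, chosen independently of the coins of Algorithm 1. Let $\hat T_\vartheta$ be the estimate for $\nu_\vartheta$. With probability at least $1-\beta$,
$$\max_\vartheta\big|\hat T_\vartheta-\mathrm{SWD}_q^q(X,\nu_\vartheta)\big|\le\alpha\doteq CR^q\,\frac{\sqrt{D+\log(2/\beta)}\,\log\bar n}{\bar n}.$$
On this event, any $\vartheta$ that minimizes $\hat T_\vartheta$ up to $\gamma$ minimizes $\mathrm{SWD}_q^q(X,\nu_\vartheta)$ up to $\gamma+2\alpha$.

*Proof.* Apply Theorem 2 with $x=D+\log(2/\beta)$ and take a union bound. ∎

The family may consist of all networks of a given architecture whose weights occupy $D$ bits. The data holder need not know the architecture, and training may query the sketch adaptively without limit. By comparison, the standard guarantee of the exponential mechanism is of order $R^qD/(\varepsilon n)$, and that mechanism needs new access to the data for each family.

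The corollary controls the loss and does not provide an efficient optimizer. In domain adaptation, it covers learned transformations of the public data, with the representation of the private data held fixed.

## 5. Related Works

### 5.1. Private Transport Distances

Greenewald et al. (2024) corrected the privacy analysis of Rakotomamonjy and Ralaivola (2021) and extended their mechanism to slices of higher dimension. Rodríguez-Vítores et al. (2025) privatize SWD gradients in the central model.

For synthetic data, the $W_1$ rate is due to Boedihardjo et al. (2024) and He et al. (2023). Lemma 3 uses the noisy hierarchical counts of the latter. Musco et al. (2025) obtain error $\tilde O(1/(\varepsilon n))$ on the line from noisy Chebyshev moments. Rosenblatt et al. (2026) slice these moments and obtain $\tilde O((\varepsilon n)^{-1/2})$ for $\mathrm{SWD}_1$ in all dimensions. Ding et al. (2026) identify the optimal exponent $(d+1)/(2d)$. Theorem 2 avoids their lower bound because it does not produce a measure close to $X$.

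The closest estimator to ours is that of Vauthier et al. (2026). They sample values of projected distribution functions and add noise for private federated computation. They use (2) for $q=1,2$, which is found in Bobkov and Ledoux (2019). Algorithm 1 applies random Fourier features (Rahimi and Recht, 2007) to these values before the noise is added.

### 5.2. Two-Party Differential Privacy

McGregor et al. (2010) introduced lower bounds in this model through randomness extraction and through information cost. Proposition 2 follows their second method. Haghifam et al. (2026) study two-party private tests for deciding whether to combine datasets.

Chen et al. (2021) proved an error bound of order $n/\log n$ for a function of sensitivity one, namely a sum of blocks of inner products modulo two. Our use of short inner-product blocks follows the same scheme, and Lemma 6 is a version of the extractor argument of Chor and Goldreich (1988). The new step is Lemma 4, which realizes a hard function as a Euclidean transport cost, at the finest spatial scale up to logarithms, and under random projections.

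## 6. Conclusion

Without a curator, the optimal exponent for a private transport distance is $1/\max\{q,r\}$. One-dimensional slicing with $\delta>0$ recovers the curator's accuracy from a single message per party. For $W_1$, interaction cannot remove the curse of dimensionality. We have not optimized the logarithmic factors, and their exponent in Theorem 3 is large. Their exact order remains open, as does the rate under pure privacy in fixed dimension.

## Appendix

We use the standard spherical cap bound. For $u$ uniform on the unit sphere and $|x|\le1$,
$$\mathbb P[|u^\top x|>y]\le2e^{-dy^2/2}.\tag{7}$$

### A.1. Proof of Lemma 1

Clipping is $1$-Lipschitz, which gives the first inequality. If $R=1$, it has no effect. Assume $R<1$.

For $x,y\in\mathbb R^r$ with clipped versions $\bar x,\bar y$,
$$|x-y|^q\le|\bar x-\bar y|^q+C\sum_{l=1}^r\big(|x_l|^q\mathbf 1_{|x_l|>R}+|y_l|^q\mathbf 1_{|y_l|>R}\big).$$
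Indeed, if some coordinate is clipped, then so is the one of largest absolute value, and $|x-y|$ is at most $2\sqrt r$ times that value.

Lift an optimal coupling of the clipped measures to the unclipped ones, integrate, and average over $U$. By Cauchy–Schwarz and (7), each extra term has mean at most $Cd^{-q/2}e^{-dR^2/4}\le CR^q/\bar n$. ∎

### A.2. Proof of Lemma 3

Let $\mathcal D_l$ be the dyadic partition of $[-1,1]^r$ into $2^{lr}$ cubes. For a vector $y$ indexed by the cubes of levels $1,\dots,j$, put
$$\|y\|_*=\sum_{l=1}^j2^{-lq}\sum_{K\in\mathcal D_l}|y_K|.$$
Identify a measure with its vector of masses. The dyadic transport bound (Weed and Bach, 2019, Proposition 1) gives $W_q^q(\mu,\nu)\le C(2^{-jq}+\|\mu-\nu\|_*)$.

The vector of masses has $\ell_1$-sensitivity $2j/n$. Adding a vector $\xi$ of independent Laplace variables of scale $2j2^{-\kappa j}$ gives the required privacy. Let $\mu_j$ be closest to $\mu+\xi$ in $\|\cdot\|_*$ among the empirical measures of $n$ centers of cubes of $\mathcal D_j$.

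One candidate has the same masses as $\mu$, so $\|\mu-\mu_j\|_*\le2\|\xi\|_*$. By Minkowski's inequality,
$$(\mathbb E\|\xi\|_*^2)^{1/2}\le Cj2^{-\kappa j}\sum_{l=1}^j2^{l(r-q)}\le Cj^22^{-qj}.$$
Taking $q$-th roots proves the lemma. ∎

### A.3. Proof of Lemma 4

We first fix a matrix $A$ with operator norm $\|A\|=1$ and least singular value $\sigma(A)\ge40/M$. Put $w=|Ae_1|$. Steps 1 to 5 show that
$$\Big|T_A-\Phi_A-\lambda_A\sum_gf(a^g,b^g)\Big|\le CN\big((t\eta)^{5/2}w^{-3/2}+t^2/M\big),\tag{8}$$
where $\Phi_A$ and $\lambda_A$ do not depend on the words, and
$$\tfrac12\eta^2\sigma(A)^{q+1}\le\lambda_A\le C\eta^2/w.\tag{9}$$
The constants in these five steps depend only on $q$. Step 6 averages over $A$.

**Step 1: reduced costs.** Write $\psi(x)=|Ax|^q$ and $\tau(\theta)=(\cos\theta,\sin\theta)$. The chords of the polygon are
$$v_j-v_i=2\varrho\sin\Big(\frac{\theta_j-\theta_i}2\Big)\,\tau\Big(\frac{\theta_i+\theta_j}2\Big).\tag{10}$$
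Give the point $p_i$ of each ring the *weight* $w_i=|A\tau(\theta_i)|$, and give $o_0$ the weight zero. The *reduced cost* of a pair $x\in X$, $y\in Y$ with weights $w',w''$ is
$$\psi(x-y)-\tfrac12(w'^q+w''^q).$$
Each ring point carries mass one. Hence the cost of any plan equals its reduced cost plus $\Phi_A\doteq\frac N2\sum_iw_i^q$.

Call $(p_i,p_{i+1})$ the $i$-th *edge* of its ring. Put $L=8t+8$. The edges with $0\le i<L$ form the *window*, and the points $p_1,\dots,p_{L-1}$ are *inner*. Only inner points are displaced.

**Step 2: edges.** Let $\varphi=\psi\circ\tau$. Since $\psi$ is convex and homogeneous of degree $q$,
$$\varphi''=\tau'^\top(\nabla^2\psi)\,\tau'-q\varphi\ge-q.$$
As $\varphi''$ has integral zero over a period, $\int_0^{2\pi}|\varphi''|\le4\pi q$.

Outside the window, edge $i$ has reduced cost $\varphi(\frac{\theta_i+\theta_{i+1}}2)-\frac12(\varphi(\theta_i)+\varphi(\theta_{i+1}))$. Its absolute value is at most $\frac\pi M\int_{\theta_i}^{\theta_{i+1}}|\varphi''|$. These edges therefore contribute $O(N/M)$ to the reduced cost of any plan.

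Inside the window, all tangents $\tau(\theta)$ are within $\pi L/M$ of $e_1$. Put $H(z)=\psi(e_1+\eta ze_2)-\psi(e_1)$. The reduced cost $\tilde c_i$ of window edge $i$ satisfies
$$\tilde c_i=H(z_{i+1}-z_i)+O(t/M),\qquad|\tilde c_i|\le C\eta(w+\eta)^{q-1},\tag{11}$$
where the second bound uses $t/M\le\eta^q$.

**Step 3: other pairs.** Consider a pair that is not an edge. Let $v,v'$ be its undisplaced positions and $\bar w$ the larger of its two weights. We claim that $|A(v-v')|\ge2\bar w$.

This is trivial if both points are at $o_0$. If they belong to different sites, the left side is at least $(40/M)(M^2-M)\ge2$.

If they belong to the same ring, their indices have opposite parity, and so are at cyclic distance at least three. By (10), $v-v'=\pm\ell\tau_*$, where $\ell\ge5/2$ and $\tau_*$ is the tangent at the middle of the shorter arc. The tangents at both ends are within $\pi\ell/(4\varrho)\le5\ell/(2M)$ of $\tau_*$. Since $|A\tau_*|\ge40/M$,
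$$\bar w\le|A\tau_*|(1+\ell/16)\le\tfrac\ell2|A\tau_*|.$$
This proves the claim.

The displacements change $v-v'$ by at most $Q\eta$. A non-edge thus has nonnegative reduced cost if neither endpoint is inner. In all cases, its reduced cost is at least
$$(2\bar w-Q\eta)_+^q-\bar w^q\ \ge\ -(Q\eta)^q.\tag{12}$$

**Step 4: only two matchings matter.** Let $E_g$ and $O_g$ be the sums of $\tilde c_i$ over the even and the odd window edges of ring $g$. Match each ring along all its even edges or all its odd edges, and match $o_0$ to itself. This gives
$$T_A-\Phi_A\le\sum_g\min\{E_g,O_g\}+CN/M.$$
We prove the reverse inequality up to the error in (8). Let $K$ be a large constant.

Suppose first that $w<Kt\eta$. By (11) and (12), every plan has reduced cost at least $-CN(t\eta+1/M)$, and $|E_g|,|O_g|\le Ct\eta$. This suffices, because $t\eta\le K^{3/2}(t\eta)^{5/2}w^{-3/2}$.

Suppose now that $w\ge Kt\eta$. Every inner point has weight at least $w-\pi L/M\ge w/2\ge2Q\eta$. By (12), a non-edge with an inner endpoint has reduced cost at least $2^{-q-1}w^q$.

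Fix a plan. Let $\xi_g$ be the sum, over the inner points of ring $g$, of the mass that the point exchanges along non-edges. Each pair is counted at most twice, so the non-edges contribute at least $2^{-q-2}w^q\sum_g\xi_g$.

Let $\gamma_i\in[0,1]$ be the mass on window edge $i$ of ring $g$. The numbers $1-\gamma_{i-1}-\gamma_i$, for $1\le i<L$, are nonnegative and sum to $\xi_g$. Hence $\gamma_i$ is within $\xi_g$ of $\gamma_0$ for even $i$, and within $\xi_g$ of $1-\gamma_0$ for odd $i$. By (11), the window contributes at least
$$\gamma_0E_g+(1-\gamma_0)O_g-C\xi_gt\eta w^{q-1}\ \ge\ \min\{E_g,O_g\}-(C/K)\,\xi_gw^q.$$
Here $C$ does not depend on $K$. For large $K$, the contribution of the non-edges absorbs the last term. Thus $T_A-\Phi_A\ge\sum_g\min\{E_g,O_g\}-CN/M$.

**Step 5: expansion.** Split $Ae_2=x_\parallel+x_\perp$ into its parts parallel and orthogonal to $Ae_1$. Define
$$\lambda_A\doteq\tfrac12H''(0)=\tfrac q2\eta^2w^{q-2}\big(|x_\perp|^2+(q-1)|x_\parallel|^2\big).$$
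We have $|x_\perp|=\min_y|A(e_2-ye_1)|\ge\sigma(A)$ and $\sigma(A)\le w\le1$, which gives (9).

For $|z|\le Q$,
$$H(z)=H'(0)z+\lambda_Az^2+O(\eta^{5/2}w^{-3/2}).\tag{13}$$
If $w\ge2Q\eta$, this follows from $|H'''|\le C\eta^3w^{q-3}\le C\eta^3w^{-2}$. If $w<2Q\eta$, each of the three terms is at most $C(\eta+\eta^2/w)$ in absolute value, which is within the stated error.

In block $l$, the increments $z_{i+1}-z_i$ are $0,\ b_l-a_l,\ 0,\ a_l-b_l$ on even edges, and $a_l,\ -b_l,\ -a_l,\ b_l$ on odd edges. The linear terms of (13) therefore cancel in both $E_g$ and $O_g$. The quadratic terms give
$$\lambda_A\min\Big\{2\sum_{l=0}^t(a_l-b_l)^2,\ 2\sum_{l=0}^t(a_l^2+b_l^2)\Big\}=\lambda_Af(a,b).$$
Together with (11) and Step 4, this proves (8).

**Step 6: averaging over projections.** Now let $A$ be the random matrix of Section 3.3. The following moments are bounded uniformly in $d\ge r$:
$$\mathbb E\|A\|^p\ \ (p>0),\qquad\mathbb E|Ae_1|^{-p}\ \ (0<p<2),\qquad\mathbb E\,\sigma(A)^{-p}\ \ (0<p<1).\tag{14}$$

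The first bound follows from (7), applied to the entries of $A$. For the others, write $U=G(G^\top G)^{-1/2}$ with $G$ a standard Gaussian $d\times r$ matrix, and let $G_1$ be its top $r\times r$ block. Then
$$|Ax|\ge|G_1^\top x|/V,\qquad V=\sqrt{r/d}\,\|G\|_F,$$
and every positive moment of $V$ is bounded uniformly in $d$. Since $r\ge2$, the variable $|G_1^\top e_1|^{-1}$ has all moments of order below two. Also $\sigma(G_1)^{-2}\le\sum_i\Delta_i^{-2}$, where $\Delta_i$ is the distance from column $i$ to the span of the other columns. Each $\Delta_i$ is distributed as the absolute value of a standard Gaussian, so $\sigma(G_1)^{-1}$ has all moments of order below one. Hölder's inequality now gives (14).

Let $\mathcal G$ be the event $\sigma(A)\ge40\|A\|/M$. On $\mathcal G$, apply (8) to $A/\|A\|$ and multiply by $\|A\|^q$, extending $\Phi_A$ and $\lambda_A$ homogeneously. By (14) and Hölder's inequality, the expected error is at most
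$$CN\big((t\eta)^{5/2}+t^2/M\big)\le CN\eta^2t^{-3/2}.$$
Put $\Lambda=\mathbb E[\lambda_A\mathbf 1_{\mathcal G}]$, which is finite by (9) and (14). With probability at least $1/2$, we have $\sigma(A)\ge c$ and $\|A\|\le C$. For large $M$, this event lies in $\mathcal G$. Hence (9) gives $\Lambda\ge c\eta^2$.

Outside $\mathcal G$, compare $T_A$ with the cost $T_A^0$ of the configuration in which all $z_i$ vanish. For every $A$, matching along even edges bounds both costs by $NM(2\|A\|)^q$. In particular, $T\le CNM$. The triangle inequality for $W_q$ gives
$$\big|T_A^{1/q}-(T_A^0)^{1/q}\big|\le2Q\eta(NL)^{1/q}\|A\|,$$
and therefore $|T_A-T_A^0|\le CNM^{1-1/q}\|A\|^q$. Take $p=1-1/(2q)$ and use
$$\mathbf 1_{\mathcal G^c}\le\Big(\frac{40\|A\|}{M\sigma(A)}\Big)^p.$$
By (14), $\mathbb E[|T_A-T_A^0|\mathbf 1_{\mathcal G^c}]\le CNM^{-1/(2q)}\le CN\eta^3$.

The lemma follows with $\Phi=\mathbb E[\Phi_A\mathbf 1_{\mathcal G}+T_A^0\mathbf 1_{\mathcal G^c}]$. When $r=d$, the matrix $A$ is orthogonal and all moments in (14) equal one, so the constants depend only on $q$. ∎

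### A.4. Proof of Lemma 6

Put $\zeta=4t\delta_0+2^{-t}$. We may assume $\zeta\le1/(2Q)$. Let $K=2e^2$, so that $K\le\sqrt Q/2$. We work under $P_0$.

Fix $l$ and let $V=(\Pi,a_1,\dots,a_{l-1})$. Let $P^x$ be the law of $V$ given $a_l=x$, and let $\bar P$ be its unconditional law. Averaging the privacy inequality gives $P^x(\mathcal O)\le e^2\bar P(\mathcal O)+\delta_0$ for every event $\mathcal O$.

The density of $P^x$ with respect to $\bar P$ is $Q\,\mathbb P[a_l=x\mid V]$. For the event $\mathcal O_x$ that this density exceeds $K$, we have $\bar P(\mathcal O_x)\le P^x(\mathcal O_x)/K$. Hence $P^x(\mathcal O_x)\le2\delta_0$.

Let $\alpha$ and $\beta$ be the laws of $a$ and $b$ given $\Pi$. By the chain rule and a union bound, the realized word satisfies $\alpha(a)\le(K/Q)^t$ except with probability $2t\delta_0$. The same holds for $\beta(b)$. Obtain $\alpha',\beta'$ by setting to zero all entries above $(K/Q)^t$. Both vectors have Euclidean norm at most $(K/Q)^{t/2}$.

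Given the public coins, the probability of a transcript is a function of $a$ times a function of $b$. Thus $a$ and $b$ remain independent given $\Pi$. For $j=1,\dots,Q-1$, the matrix $(e^{2\pi ij\langle a,b\rangle/Q})_{a,b}$ has operator norm $Q^{t/2}$. For every event $\mathcal O$ determined by $(\Pi,b)$, it follows that
$$\big|\mathbb E\big[\mathbf 1_{\mathcal O}\,e^{2\pi ij\langle a,b\rangle/Q}\big]\big|\le4t\delta_0+Q^{t/2}\,\mathbb E\big[\|\alpha'\|_2\|\beta'\|_2\big]\le\zeta.$$

Let $\mathcal Z$ be the event $\langle a,b\rangle\equiv0\pmod Q$. Its indicator is the average of these characters over $j=0,\dots,Q-1$. Therefore
$$|P_0(\mathcal O\cap\mathcal Z)-P_0(\mathcal O)/Q|\le\zeta,\qquad|P_0(\mathcal Z)-1/Q|\le\zeta.$$
We conclude that $|P_1(\mathcal O)-P_0(\mathcal O)|\le2\zeta/P_0(\mathcal Z)\le4Q\zeta$. ∎
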